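# Lower Complexity Bounds for Quadratic-plus-Proximal Problems when only the Sum is Strongly Convex

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the minimization of a $\mu$-strongly convex sum $f+g$, where $f$ is a convex quadratic with $L$-Lipschitz gradient and $g$ is accessed through its proximal map. The rate stated for iPiasco by Ochs, Brox, and Pock depends on the convexity parameters of the two summands. If these add up to $\mu$, it is about $1-2\sqrt{\mu/L}$. We prove that whenever they add up to less, no deterministic method attains this rate uniformly in the dimension. If nothing is assumed about the convexity of $g$ itself, the optimal rate with one gradient and one proximal step per iteration is exactly the root $\rho\in(0,1)$ of $(1-\rho^2)^2=4\rho\mu/L$. Thus, as $L/\mu\to\infty$, the constant $2$ drops to $1$. In a range of mildly non-convex $g$, the optimal constant is $\sqrt2$. For convex $g$, it lies between $\sqrt2$ and $1.74$. The last two results hold for any finite number of proximal steps per gradient. All upper bounds come from one explicit inertial proximal algorithm.

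## 1 Introduction

We are concerned with the best linear rate of convergence for problems

$$\min_{x\in X}\ h(x),\qquad h(x):=f(x)+g(x),\tag{1}$$

in which an algorithm may evaluate $\nabla f$ and the proximal map of $g$. Ochs, Brox, and Pock [12] proposed the iteration

$$x^{n+1}=\operatorname{prox}_{\alpha g}\big(x^n-\alpha\nabla f(x^n)+\beta(x^n-x^{n-1})\big),$$

called iPiasco. For an $L$-Lipschitz gradient and convexity parameters $l$ of $f$ and $m$ of $g$, they state the rate

$$\frac{\sqrt{m+L}-\sqrt{m+l}}{\sqrt{m+L}+\sqrt{m+l}}\,.$$

Moving $\frac l2\|x\|^2$ from $f$ to $g$ does not change this number, so we take $l=0$. As in all experiments of [12], our $f$ is quadratic.

The introduction of [12] asks only that the objective be strongly convex, whereas the rate requires a summand to be strongly convex. The inpainting problem of [12] shows the difference. Its diffusion term is flat along constant images, and its data term is flat along the unknown pixels. Their sum is strongly convex. Nevertheless, a term $\frac\varepsilon2\|u\|^2$ is added, and the stated rate is governed by $\varepsilon$.

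It is natural to try to replace $m$ by the convexity parameter $\mu$ of the sum. With $\kappa:=L/\mu$, this would give

$$q:=\frac{\sqrt{1+\kappa}-1}{\sqrt{1+\kappa}+1},\qquad\text{the root in }(0,1)\text{ of}\quad(1-q)^2=\frac{4q}{\kappa}\,.$$

This rate is attainable when $g$ is also quadratic (Remark 2). We show that for general $g$ it is out of reach for every deterministic method, and we quantify the loss.

Let $g-\frac m2\|\cdot\|^2$ be convex, where negative $m$ is allowed. The relevant range is $\mu-L\le m\le\mu$, because the lower endpoint already follows from the assumptions on $f$ and $h$. Write the optimal dimension-free rate for the distance to the minimizer as $1-c/\sqrt\kappa$. Our results are as follows.

| Assumption on $g$ | $c$ as $\kappa\to\infty$ | Proximal steps per gradient |
|---|---|---|
| $m=\mu$ (baseline) | $2$ | one or more |
| $m=0$ (convex) | between $\sqrt2$ and $1.74$ | one or more |
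| $\mu\ll -m\ll\sqrt{\mu L}$ | $\sqrt2$ | one or more |
| $m=\mu-L$ (no assumption) | $1$ | one |

In the last row, the optimal rate is determined for every $\kappa$. It is the root in $(0,1)$ of

$$(1-\rho^2)^2=\frac{4\rho}{\kappa}\,.\tag{2}$$

Moreover, the optimal rate is strictly worse than $q$ for every $\kappa$ and every $m<\mu$. We do not determine the exact constant for $m=0$.

## 2 Related Work

The rate $q$ is that of the Heavy-ball method on quadratics [14], and the matching lower bound is classical [10, 11]. For non-quadratic $f$, the Heavy-ball method with Polyak's parameters can cycle [5, 8]. Hence Theorem 1 of [12] does not hold in its stated generality. We use it only as motivation.

For general smooth strongly convex functions, the optimal constant is $c=1$. It is attained by the triple momentum method [17], and the lower bound is due to Drori and Taylor [3]. Upadhyaya et al. [16] attain it with an additional convex proximal term. Exact bounds for composite problems without strong convexity are given in [6]. The lower bounds of [3, 6] use non-quadratic smooth parts, so they do not apply to our class.

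When only the sum is strongly convex, the order $\sqrt\kappa$ of the complexity is known. For convex summands, it follows from results under quadratic growth [2]; see [9] for the constrained case. Kovalev et al. [7] obtain it with one possibly non-convex summand. That setting is standard in distributed optimization under similarity, where the lower bound comes from pairs of quadratics [1]. Convex objectives with a quadratic data term and a non-convex regularizer also arise in sparse regularization [15]. To our knowledge, no lower bound exceeding $q$ was known for the classes studied here.

We borrow several tools.

- The tridiagonal quadratic, resisting oracles, and the adaptive choice of a basis come from [10, 11].
- Hard functions assembled from geometrically scaled pieces appear in [3].
- The inequality behind our upper bound is a version of the weighted off-by-one inequality of [8], and our extrapolated point is that of [17].
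- The baseline variant of our algorithm was derived from Peaceman–Rachford splitting [4] on an enlarged space, in the spirit of [13]. It is included for comparison only.

## 3 Preliminaries

Let $X$ be a real Hilbert space. Fix $L,\mu>0$ and $m\in[\mu-L,\mu]$, and put

$$\delta:=\mu-m\in[0,L]\,.$$

The class $\mathscr P(L,\mu,m)$ consists of all problems (1) with the following properties.

- The function $f$ is quadratic, with Hessian $A$ satisfying $0\preceq A\preceq LI$.
- The function $g\colon X\to\mathbb R\cup\{+\infty\}$ is proper and lower semi-continuous, and $g-\frac m2\|\cdot\|^2$ is convex.
- The function $h-\frac\mu2\|\cdot\|^2$ is convex.

Every such problem has a unique minimizer $x^*$.

**Definition 1 (Proximal map).** A step size $\alpha>0$ is *admissible* if $1/\alpha+m>0$. In this case

$$\operatorname{prox}_{\alpha g}(\hat x):=\arg\min_{x\in X}\ g(x)+\frac1{2\alpha}\|x-\hat x\|^2$$

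is the solution of a strongly convex problem. For $m\ge0$, every step size is admissible.

**Definition 2 (Optimal rates).** In each iteration, a *method* evaluates $\nabla f$ once and then evaluates $\operatorname{prox}_{\alpha g}$ once, with admissible $\alpha$. The query points, the step sizes, and the output $x^n$ after $n$ iterations are arbitrary deterministic functions of $x^0$, the class parameters, and the previous answers.

Let $\rho^*=\rho^*(L,\mu,m)$ be the infimum of all $\rho$ for which some method and some constant $C$ satisfy

$$\|x^n-x^*\|\le C\rho^n\|x^0-x^*\|$$

for all $n$, all $x^0$, and all problems in $\mathscr P(L,\mu,m)$ on $X=\ell_2$. Define $\rho^*_\infty\le\rho^*$ in the same way, allowing any prescribed finite number of proximal evaluations in each iteration.

Coordinates in $\ell_2$ are indexed by $j\ge0$, and $V_k$ is the subspace of sequences with $x_j=0$ for all $j\ge k$. For $\rho\in(0,1)$, all our hard problems have the smooth part and the minimizer

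$$f_\rho(x):=\frac L8\Big(x_0^2+\sum_{j\ge0}(x_j-x_{j+1})^2\Big)-\frac{L}{4\rho}x_0,\qquad x^\rho:=(\rho^j)_{j\ge0}\,.$$

The Hessian of $f_\rho$ lies between $0$ and $LI$, and

$$\nabla f_\rho(V_k)\subset V_{k+1},\qquad \nabla f_\rho(x^\rho)=-\nu x^\rho,\qquad \nu=\nu(\rho):=\frac{L(1-\rho)^2}{4\rho}\,.\tag{3}$$

Note that $\nu(q)=\mu$. The following reduction is standard.

**Lemma 1.** *Number the iterations by $k=0,\dots,N-1$, and fix the number of proximal queries in each. Suppose that a rule answers, as they arrive, all admissible proximal queries from $V_{k+1}$ in iteration $k$ by points of $V_{k+1}$. Suppose also that at the end there is a $g$ that reproduces these answers, such that $(f_\rho,g)\in\mathscr P(L,\mu,m)$ has minimizer $x^\rho$.*

*Then, for every method with these numbers of queries, there is a problem in $\mathscr P(L,\mu,m)$ on which, starting from $x^0=0$,*

$$\|x^N-x^*\|\ge\rho^N\|x^0-x^*\|>0\,.\tag{4}$$

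*Proof.* While the method runs, we choose orthonormal vectors $e_0,e_1,\dots$. At the gradient query of iteration $k$, choose $e_k$ orthogonal to all query points so far, including the present one. At the end, choose $e_N,e_{N+1},\dots$ orthogonal to all query points and to $x^N$. Let $Ux:=\sum_jx_je_j$ and

$$\tilde f(x):=f_\rho(U^*x),\qquad \tilde g(x):=g(U^*x)+\frac\mu2\|x-UU^*x\|^2\,.$$

This problem belongs to $\mathscr P(L,\mu,m)$ and has minimizer $Ux^\rho$. Its oracles are

$$\nabla\tilde f(y)=U\nabla f_\rho(U^*y),\qquad \operatorname{prox}_{\alpha\tilde g}(\hat x)=U\operatorname{prox}_{\alpha g}(U^*\hat x)+\frac{\hat x-UU^*\hat x}{1+\alpha\mu}\,.$$

In iteration $k$, we have $U^*y\in V_k$ and $U^*\hat x\in V_{k+1}$. Therefore the answers can be computed from $e_0,\dots,e_k$ and the rule. Finally, $U^*x^N\in V_N$, so

$$\|x^N-Ux^\rho\|^2\ge\sum_{j\ge N}\rho^{2j}=\rho^{2N}\|x^\rho\|^2\,.\qquad\square$$

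## 4 Lower complexity bounds

### 4.1 One proximal step per gradient

We begin with $m=\mu-L$. The adversary builds $h$ as a quadratic plus a maximum of affine functions on the non-negative cone. Each proximal query determines one new affine function.

**Theorem 1.** *Let $m=\mu-L$, and let $\rho\in(0,1)$ solve (2). For every $N\ge1$ and every deterministic method with one gradient and one proximal evaluation per iteration, there is a problem in $\mathscr P(L,\mu,m)$ on $\ell_2$ for which (4) holds. In particular, $\rho^*\ge\rho$.*

*Proof.* Put $\tau:=1-\rho^2$ and $\Lambda:=L\rho/4$. Then (2) reads $\Lambda\tau^2=\mu\rho^2$. With $W_j(x):=1-x_j/\rho^j$, define for $k\ge0$ and $t\ge0$ the continuous affine functions

$$\ell_{k,t}(x):=\Lambda\rho^{2k}\big[(2\tau-t)W_k(x)+tW_{k+1}(x)\big]-\mu\sum_{j>k}\rho^{2j}W_j(x)\,.$$

All of them vanish at $x^\rho$. Let $K$ be the cone of non-negative sequences, and let $\iota_K$ be its indicator function. We will choose $t_k\ge0$ in iteration $k$, write $\ell_k:=\ell_{k,t_k}$, and finally set

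$$h(x):=\frac\mu2\|x-x^\rho\|^2+\max\{0,\ell_0(x),\dots,\ell_{N-1}(x)\}+\iota_K(x),\qquad g:=h-f_\rho\,.$$

For any choice of the $t_k$, this problem lies in $\mathscr P(L,\mu,\mu-L)$ and has minimizer $x^\rho$. It remains to supply the rule required by Lemma 1.

*Step 1: the answer.* Let $(\hat x,\alpha)$ with $\hat x\in V_{k+1}$ be the query in iteration $k$. The quadratic

$$R(x):=\frac\mu2\|x-x^\rho\|^2-f_\rho(x)+\frac1{2\alpha}\|x-\hat x\|^2$$

is strongly convex, since $\alpha$ is admissible. For $t\ge0$, let $p(t)$ be the minimizer over $K\cap V_{k+1}$ of

$$F_t:=R+\max\{\ell_0,\dots,\ell_{k-1},\ell_{k,t}\}\,.$$

Since $\mu\sum_{j>k}\rho^{2j}=\Lambda\tau\rho^{2k}$, we have for $x\in V_{k+1}$

$$\ell_{k,t}(x)=\Lambda\rho^{2k}\Big[\tau-(2\tau-t)\frac{x_k}{\rho^k}\Big],\qquad \ell_{i,t}(x)=\Lambda\tau\rho^{2i}\quad(i>k)\,.\tag{5}$$

Thus $F_t\ge F_0$ on $K\cap V_{k+1}$, and $F_t(0)=F_0(0)$. Hence all $p(t)$ lie in a bounded sublevel set of $F_0$. By uniqueness of the minimizer, $p(t)$ is continuous in $t$.

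The function $p(t)_k/\rho^k-t$ is therefore continuous, non-negative at $t=0$, and negative for large $t$. Let $t_k$ be a zero of it. We answer the query with $p:=p(t_k)$, which satisfies

$$p_k=t_k\rho^k\,.\tag{6}$$

*Step 2: the point $p$ minimizes $F_{t_k}$ over all of $K$.* By the optimality conditions on $K\cap V_{k+1}$, there is a convex combination $\bar\ell=\sum_{i\le k}\lambda_i\ell_i$ of pieces active at $p$ such that $p$ minimizes $R+\bar\ell$ over $K\cap V_{k+1}$.

For $j>k$, differentiation and (6) give

$$\partial_jR(p)=-\mu\rho^j+\frac L4p_k\,\mathbf 1_{j=k+1},\qquad \partial_j\ell_k=\mu\rho^j-\frac L4p_k\,\mathbf 1_{j=k+1},\qquad \partial_j\ell_i=\mu\rho^j\quad(i<k)\,.$$

Consequently,

$$\partial_j(R+\bar\ell)(p)=(1-\lambda_k)\frac L4p_k\,\mathbf 1_{j=k+1}\ge0\qquad(j>k)\,.$$

So $p$ minimizes the convex function $R+\bar\ell$ over $K$. Since $F_{t_k}\ge R+\bar\ell$, with equality at $p$, it also minimizes $F_{t_k}$ over $K$.

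*Step 3: later pieces do not change the answer.* By (5), (6), and $\tau-\tau^2=\tau\rho^2$,

$$\ell_k(p)=\Lambda\rho^{2k}\big[(t_k-\tau)^2+\tau\rho^2\big]\ge\Lambda\tau\rho^{2k+2}\ge\ell_{i,t}(p)>0$$

for all $i>k$ and $t\ge0$. Hence the final proximal objective $g+\frac1{2\alpha}\|\cdot-\hat x\|^2$ dominates $F_{t_k}+\iota_K$ and agrees with it at $p$. It follows that $p=\operatorname{prox}_{\alpha g}(\hat x)$, and Lemma 1 applies. $\square$

### 4.2 Arbitrarily many proximal steps

The next example covers every value of $m$, including convex $g$, and does not depend on the queries. It is a supremum of separable quadratics. Each of them has reduced curvature on a window of $J$ consecutive coordinates. The window is short enough for $f_\rho$ to supply the missing curvature.

**Theorem 2.** *Let $J\ge1$ be an integer, let $\gamma\ge0$, and put $r:=J^2\gamma^2/L$. Suppose that $\rho\in(0,1)$ and*

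$$\gamma-r\le\delta,\qquad \frac{L(1-\rho)^2}{4\rho}\ \ge\ \mu+r-\frac\gamma2\big(1-\rho^{2J}\big)\,.\tag{7}$$

*Then, for every $N\ge1$ and every deterministic method with one gradient and any prescribed finite number of proximal evaluations per iteration, there is a problem in $\mathscr P(L,\mu,m)$ on $\ell_2$ for which (4) holds. In particular, $\rho_\infty^*\ge\rho$.*

*Proof.* Let $\theta:=\mu+r$, and define $g:=\sup_{k\ge0}g_k$, where

$$g_k(x):=\frac\theta2\|x\|^2-\frac\gamma2\sum_{j=k}^{k+J-1}x_j^2-(\theta-\nu)\sum_{j<k}\rho^jx_j\,.$$

*Membership in the class.* The function $g$ is finite and lower semi-continuous. Since $\theta-\gamma\ge m$, the function $g-\frac m2\|\cdot\|^2$ is convex.

Put $x_{-1}:=0$ and $(\Delta x)_j:=x_j-x_{j-1}$. For every $i$,

$$2x_i^2\le\sum_{j\ge0}|x_j^2-x_{j-1}^2|\le2\|\Delta x\|\,\|x\|\,.$$

Using $J\gamma=\sqrt{rL}$, we obtain

$$\gamma\sum_{j=k}^{k+J-1}x_j^2\le\sqrt{rL}\,\|\Delta x\|\,\|x\|\le\frac L4\|\Delta x\|^2+r\|x\|^2=\langle x,Ax\rangle+r\|x\|^2\,.$$

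Thus each $f_\rho+g_k$ is $\mu$-strongly convex, and so is their supremum $h$.

*The minimizer.* As $k\to\infty$, the $g_k$ converge pointwise to

$$g_\infty(x):=\frac\theta2\|x\|^2-(\theta-\nu)\langle x^\rho,x\rangle\,,$$

so $g\ge g_\infty$. By (7),

$$g_k(x^\rho)-g_\infty(x^\rho)=\frac{\rho^{2k}}{1-\rho^2}\Big[\theta-\nu-\frac\gamma2(1-\rho^{2J})\Big]\le0\,.$$

Hence $g(x^\rho)=g_\infty(x^\rho)$. By (3), the point $x^\rho$ minimizes $f_\rho+g_\infty$. Therefore it minimizes $h$.

*The proximal map.* Let $P$ be the orthogonal projection onto $V_n$. On $V_n$, all $g_k$ with $k\ge n$ coincide, so $g(Px)=\max_{k\le n}g_k(Px)$. For $k\le n$, the function $g_k$ is separable and has no linear term in the coordinates $j\ge n$. Hence $g_k(x)\ge g_k(Px)+\frac m2\|x-Px\|^2$, and the same inequality follows for $g$. For $\hat x\in V_n$, this gives

$$g(x)+\frac{\|x-\hat x\|^2}{2\alpha}\ \ge\ g(Px)+\frac{\|Px-\hat x\|^2}{2\alpha}+\frac12\Big(m+\frac1\alpha\Big)\|x-Px\|^2\,.$$

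So $\operatorname{prox}_{\alpha g}(V_n)\subset V_n$ for all $n$ and all admissible $\alpha$, and Lemma 1 applies. $\square$

The choice $\gamma=0$ recovers the classical bound $\rho_\infty^*\ge q$. Any positive $\delta$ gives a strictly stronger bound.

**Corollary 1.** *If $m<\mu$, then $\rho^*\ge\rho^*_\infty>q$.*

*Proof.* Take $J=1$ and $0<\gamma<\min\{\delta,L(1-q^2)/2\}$. The first condition in (7) holds, and the second holds strictly at $\rho=q$. By continuity, it holds for some $\rho>q$. $\square$

**Corollary 2.** *Let $\kappa\to\infty$.*

1. *If $m=0$, then $\limsup\sqrt\kappa\,(1-\rho^*_\infty)\le1.74$.*
2. *If $\delta/\mu\to\infty$, then $\limsup\sqrt\kappa\,(1-\rho^*_\infty)\le\sqrt2$.*

*Proof.* For fixed $c,\omega,\eta>0$, take $\rho=1-c/\sqrt\kappa$, $J=\lceil\omega\sqrt\kappa\rceil$, and $\gamma=\eta\mu$. The second condition in (7) holds for large $\kappa$ provided that

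$$\frac{c^2}4>1+\omega^2\eta^2-\frac\eta2\big(1-e^{-2c\omega}\big)\,.\tag{8}$$

For the first claim, let $\eta=10/9$, $\omega=3/10$, and $c=1.74$. Then $r\ge\mu/9$, so $\gamma-r\le\mu=\delta$. The right-hand side of (8) is $\frac59(1+e^{-1.044})<0.752$, and the left-hand side is $0.7569$.

For the second claim, let $c>\sqrt2$ and $\eta=c/(2\omega)$. Then (8) becomes $\frac c{4\omega}(1-e^{-2c\omega})>1$. As $\omega\to0$, the left-hand side tends to $c^2/2>1$, so some fixed $\omega$ works. The condition $\gamma-r\le\delta$ holds eventually. $\square$

## 5 The proposed algorithm

Algorithm 1 has the form of iPiasco, with two changes. The gradient is evaluated at an averaged point, and the inertial term uses an auxiliary sequence. The variant $\sigma=0$ uses only the strong convexity of the sum, $\sigma=1$ uses both convexity parameters, and the baseline $\sigma=2$ uses only $m$.

> **Algorithm 1.**
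>
> - *Optimization problem:* a problem in $\mathscr P(L,\mu,m)$ and a variant $\sigma\in\{0,1,2\}$, where $\sigma=2$ requires $m>0$.
>
> - *Rate:* let $\rho=\rho_\sigma\in(0,1)$ solve
> $$\begin{aligned}\sigma=0:&\quad \mu=\frac{L(1-\rho^2)^2}{4\rho},\\ \sigma=1:&\quad \mu=\frac{1-\rho^2}2\Big(\delta+\frac{L(1-\rho)}{2\rho}\Big),\\ \sigma=2:&\quad m=\frac{L(1-\rho)^2}{4\rho}.\end{aligned}\tag{9}$$
>
> - *Step-size parameters:* set $\tau=1-\rho^2$ if $\sigma\le1$, and $\tau=1$ if $\sigma=2$. Set
> $$b=\frac{1+\rho-\sigma\rho}2,\qquad a=1-b,\qquad \alpha=\frac{\tau}{\tau bL+(1-\tau)\mu},\qquad\beta=\alpha\tau bL\,.$$
>
> - *Initialization:* choose $x^0\in X$ and set $x^1=u^1=v^1=\operatorname{prox}_{g/L}\big(x^0-\frac1L\nabla f(x^0)\big)$.
>
> - *Iterations* ($n\ge1$):
> $$\begin{aligned}y^n&=(1-\tau)x^n+\tau(au^n+bv^n),\\ x^{n+1}&=\operatorname{prox}_{\alpha g}\big(x^n-\alpha\nabla f(y^n)+\beta(v^n-x^n)\big),\\ z^{n+1}&=x^n+(x^{n+1}-x^n)/\tau,\\ u^{n+1}&=\rho u^n+(1-\rho)z^{n+1},\\ v^{n+1}&=-\rho v^n+(1+\rho)z^{n+1}.\end{aligned}$$

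Each right-hand side in (9) decreases strictly from $+\infty$ to $0$ on $(0,1)$, so $\rho_\sigma$ is well defined. The equation for $\rho_0$ is (2).

### 5.1 Convergence analysis

**Lemma 2.** *The weights $a,b$ are positive, the step sizes $1/L$ and $\alpha$ are admissible, and*

$$b(1+\rho)-a(1-\rho)=(2-\sigma)\rho,\qquad \mu+\tau bL=\frac\tau2\Big(\sigma\delta+\frac{bL(1+\rho)}\rho\Big)\,.\tag{10}$$

*Proof.* Positivity and the first identity follow from $a+b=1$ and $b-a=(1-\sigma)\rho$. In all three cases, (9) says that $\mu=\frac\tau2\big(\sigma\delta+bL(1-\rho)/\rho\big)$, which gives the second identity.

The step $1/L$ is admissible because $L+m\ge\mu$. Finally, by (10) and $\delta\le L$,

$$\frac1\alpha+m=bL+\frac\mu\tau-\delta=\frac{bL(1+\rho)}{2\rho}-\Big(1-\frac\sigma2\Big)\delta>\Big(1-\frac\sigma2\Big)(L-\delta)\ge0\,.\qquad\square$$

**Theorem 3.** *For each variant of Algorithm 1, there is a constant $C=C(L,\mu,m,\sigma)$ such that, for every problem in $\mathscr P(L,\mu,m)$,*

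$$\|x^n-x^*\|\le C\rho_\sigma^n\|x^0-x^*\|\qquad\text{for all }n\ge0\,.$$

*Proof.* The algorithm commutes with translations, so we may assume $x^*=0$. Put $B:=LI-A\succeq0$, $D:=\delta I-A$, and

$$\phi(x):=h(x)-h(0)-\frac\mu2\|x\|^2,\qquad\psi(x):=\phi(x)+\frac12\langle x,Dx\rangle\,.$$

The function $\phi$ is convex and non-negative, and $\phi(0)=0$. The function $\psi$ is convex, since it differs from $g-\frac m2\|\cdot\|^2$ by an affine function. Comparing directional derivatives shows that $\partial\psi(x)=\partial\phi(x)+Dx$.

Fix $n\ge1$ and write $z:=z^{n+1}$. The optimality condition of the proximal step states that

$$d:=\frac{x^n-x^{n+1}}\alpha-\nabla f(y^n)+\tau bL(v^n-x^n)+\nabla f(x^{n+1})-\mu x^{n+1}$$

belongs to $\partial\phi(x^{n+1})$. Substituting $x^{n+1}=(1-\tau)x^n+\tau z$ and the definition of $\alpha$ gives

$$d=\tau A(z-au^n-bv^n)+\tau bL(v^n-z)-\mu z\,.$$

With (10), this becomes

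$$\begin{aligned}d+\frac{\sigma\tau}2Dz&=-\tau aAu^n+\tau bBv^n-\frac\tau{2\rho}\big[a(1-\rho)A+b(1+\rho)B\big]z\\&=-\frac\tau{2\rho}\Big[aA(u^{n+1}+\rho u^n)+bB(v^{n+1}-\rho v^n)\Big]\,.\end{aligned}\tag{11}$$

Let $\phi_n:=\phi(x^n)$ if $\sigma\le1$, and $\phi_n:=0$ if $\sigma=2$. We claim that

$$\phi_{n+1}-\rho^2\phi_n\le\tau\Big\langle z,\ d+\frac{\sigma\tau}2Dz\Big\rangle\,.\tag{12}$$

If $\sigma\le1$, then $x^{n+1}-\tau z=\rho^2x^n$. We use the subgradient inequality at $x^{n+1}$, for $\phi$ if $\sigma=0$ and for $\psi$ if $\sigma=1$. Together with the convexity of $\phi$, it yields

$$\rho^2\phi(x^n)\ge\phi(\rho^2x^n)\ge\phi(x^{n+1})-\tau\langle d,z\rangle-\frac{\sigma\tau^2}2\langle z,Dz\rangle\,,$$

which is (12). If $\sigma=2$, then $z=x^{n+1}$, and (12) follows from the monotonicity of $\partial\psi$ and $0\in\partial\psi(0)$.

Next, observe that

$$z=\frac{u^{n+1}-\rho u^n}{1-\rho}=\frac{v^{n+1}+\rho v^n}{1+\rho}\,.\tag{13}$$

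Insert (11) into (12). Use the first expression in (13) for the term with $A$ and the second for the term with $B$. Both terms become differences of squares, and we obtain $E_{n+1}\le\rho^2E_n$ for

$$E_n:=\phi_n+\frac{\tau^2}{2\rho}\Big[\frac a{1-\rho}\langle u^n,Au^n\rangle+\frac b{1+\rho}\langle v^n,Bv^n\rangle\Big]\,.$$

It remains to pass from $E_n$ to the iterates. Below, the constants $C_i$ depend only on $L,\mu,m,\sigma$. The point $x^1$ minimizes the function $h(x)+\frac12\langle x-x^0,B(x-x^0)\rangle$. Hence

$$\phi(x^1)+\frac\mu2\|x^1\|^2=h(x^1)-h(0)\le\frac L2\|x^0\|^2\,,$$

and so $E_n\le C_1\rho^{2n}\|x^0\|^2$.

All terms of $E_n$ are non-negative. By (13) and $L\|z\|^2=\langle z,Az\rangle+\langle z,Bz\rangle$, it follows that $\|z^{n+1}\|\le C_2\rho^n\|x^0\|$. Finally,

$$\|x^{n+1}\|\le(1-\tau)\|x^n\|+\tau\|z^{n+1}\|\,,$$

and $1-\tau\le\rho^2<\rho$. Summing the geometric series completes the proof. $\square$

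### 5.2 Optimal rates

We now combine the lower and upper bounds.

**Corollary 3.** *Let $L,\mu>0$.*

1. *If $m=\mu-L$, then $\rho^*=\rho_0$, the root of (2). In particular, $\sqrt\kappa\,(1-\rho^*)\to1$ as $\kappa\to\infty$.*
2. *If $m=\mu$, then $\rho^*=\rho^*_\infty=q$.*

*Proof.* The first claim follows from Theorem 1 and Theorem 3 with $\sigma=0$. The second follows from Theorem 2 with $\gamma=0$ and Theorem 3 with $\sigma=2$. $\square$

**Corollary 4.** *Let $\kappa\to\infty$, and let $\varrho$ denote either $\rho^*$ or $\rho^*_\infty$.*

1. *If $m=0$, then*
$$\sqrt2\le\liminf\sqrt\kappa\,(1-\varrho)\le\limsup\sqrt\kappa\,(1-\varrho)\le1.74\,.$$
2. *If $\delta/\mu\to\infty$ and $\delta/\sqrt{\mu L}\to0$, then $\sqrt\kappa\,(1-\varrho)\to\sqrt2$.*

*Proof.* In both cases, $\delta=o(\sqrt{\mu L})$. For $s:=1-\rho_1$, equation (9) gives $s^2\le4\mu/L$. Thus $s\to0$ and $s\delta=o(\mu)$, and (9) yields $\mu\sim Ls^2/2$. Hence $\sqrt\kappa\,(1-\rho_1)\to\sqrt2$. Now apply Theorem 3 and Corollary 2. $\square$

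**Remark 1.** If $L\le\mu$, every $g$ in $\mathscr P(L,\mu,\mu-L)$ is convex. In this range, Corollary 3 gives the exact rate for two convex summands. If $L>\mu$, the class contains non-convex $g$. One may then move $\frac m2\|x\|^2$ from $g$ to $f$, which makes $g$ convex and allows $f$ to be indefinite.

**Remark 2.** Pairs of quadratics cannot produce these lower bounds. Suppose that $g$ has constant Hessian $G$, and put $H:=A+G$ and $P:=G+LI$. A forward–backward step of size $1/L$ is the map $x\mapsto x-P^{-1}\nabla h(x)$, and

$$H\preceq P\preceq H+LI\preceq(1+\kappa)H\,.$$

Classical Chebyshev acceleration of this preconditioned iteration has rate $q$ in the energy norm, whatever the value of $m$. By Corollary 3, a non-quadratic $g$ with $m=\mu$ also allows the rate $q$. The loss therefore requires both a non-quadratic $g$ and $m<\mu$.

**Remark 3.** Consider the inpainting problem of [12] with $\varepsilon=0$, a connected pixel grid, and at least one known pixel. It lies in $\mathscr P(8,\mu,0)$ for any $\mu\in(0,8]$ not exceeding the smallest eigenvalue of its Hessian, which is positive. It remains in this class when a closed convex constraint, such as bounds on the pixel values, is added to $g$. Given such a $\mu$, Algorithm 1 with $\sigma=1$ solves the problem without the extra quadratic term, at a rate of about $1-\sqrt\mu/2$ for small $\mu$.

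## 6 Conclusions

We asked how far the rate stated for iPiasco extends when strong convexity is a property of the sum and the smooth part is quadratic. As soon as the summands account for less than the full convexity parameter, no deterministic method retains that rate uniformly in the dimension.

Without a convexity assumption on $g$, the optimal rate for one gradient and one proximal step per iteration is the root of $(1-\rho^2)^2=4\rho/\kappa$. For large $\kappa$, this doubles the number of iterations per digit of accuracy. For mildly non-convex $g$, the factor is $\sqrt2$, and additional proximal steps do not reduce it.

Two questions remain open. For convex $g$, we have only located the optimal constant in $[\sqrt2,1.74]$. For $m=\mu-L$ and several proximal steps per gradient, our results place it in $[1,\sqrt2]$.
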